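\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\D}[1]{\mathcal D_{#1}}
\newcommand{\db}{d_{\mathcal B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{An Optimal Unconditional Distortion Certificate for\\
Sum-Pooled Landmark Embeddings of Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

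\begin{document}
\maketitle

\begin{abstract}
The PALACE embedding of Majhi, Mitra, Virk and Bagchi sums pyramid
functions over the points of a persistence diagram. It keeps diagrams at
bottleneck distance at least $\tau$ apart in $\ell^2$, provided that the
pair satisfies a non-interference condition. We change the landmarks and
weights so that no condition is needed, and we determine the best
possible guarantee for diagrams with at most $n$ points. The pyramids, the
sum pooling and the stability bound are unchanged.
\emph{(i)}~A configuration with $K$ landmarks, at most a constant times as
many as any admissible PALACE cover, separates every such pair by
$\tau/(63\sqrt{\min\{n,K\}})$.
\emph{(ii)}~Adding $O(\log n)$ finer levels with closed-form weights
raises the guarantee to $c\tau/\min\{n^{1/4},\sqrt K\}$. Earlier
unconditional bounds for summed pyramids give $\tau n^{-1/2}$ in $\ell^2$,
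up to logarithms.
\emph{(iii)}~On square supports this is optimal, up to an absolute
constant, among all stable additive maps into any Hilbert space.
\emph{(iv)}~Across all scales, and for $n\ge2$, a lower distortion function
$\rho$ is attainable exactly when
$\int_0^\infty\rho(t)^2t^{-3}\,dt\lesssim n^{-1/2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many vectorizations of persistence diagrams are \emph{additive}: they
assign a vector to each diagram point and add the vectors. An additive map
is cheap to evaluate and commutes with averaging of diagrams as measures.
If its values lie in a Hilbert space, then margin bounds, kernel methods
and concentration inequalities apply to it. Its weakness is cancellation.
Contributions of different points can offset each other, so distant
diagrams may receive the same vector.

The PALACE construction of \citet{PALACE} uses the additive map $\Phi$
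whose coordinates are weighted pyramids placed at $K$ landmarks. On
diagrams with at most $n$ points it obeys the stability bound
\begin{equation}\label{eq:stable}
  \norm{\Phi(A)-\Phi(B)}\;\le\; n\,\db(A,B),
\end{equation}
where $\db$ is the bottleneck distance. The main theorem of that paper
(Theorem~2.1 there) is a bound in the other direction, called a
\emph{distortion certificate}. For an admissible cover with equal weights,
$\db(A,B)\ge\tau$ implies
$\norm{\Phi(A)-\Phi(B)}_{\ell^2}\ge\tau/(4\sqrt K)$, as long as the pair is
\emph{non-interfering}. This means that some optimal matching
$a_i\mapsto b_i$ has $\db(a_i,b_j)>3\db(A,B)$ for all $i\ne j$. The authors
report that at most $0.2\%$ of the pairs in their audit meet this
hypothesis.

We ask how large a certificate can hold for \emph{every} $\tau$-separated
pair, subject to additivity and \eqref{eq:stable}. When the diagram points
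range over a square of side $D\ge\tau$ at distance at least $\tau$ from the
diagonal, the answer is
\begin{equation}\label{eq:answer}
  \Theta\!\left(\frac{\tau}{\min\{n^{1/4},\,D/\tau\}}\right),
\end{equation}
with absolute constants, and summed pyramids attain it.

The exponent $1/4$ comes from a balance between two effects. Separated
diagrams have a region in which one of them has a surplus of at least one
point. To hide the surplus from landmarks of radius about $\tau$, the other
points must shift so as to spread it out. Spreading it over a region of
diameter $R$ leaves a signal of order $\tau^2/R$ at those landmarks. But it
takes total displacement of order $R$, shared among $n$ points, and much
smaller landmarks read this as a signal of order $R/\sqrt n$. The two
signals are equal at $R=\tau n^{1/4}$.

\subsection{Our Contribution and Organization}

We prove four results.
\emph{(i)}~Non-interference cannot simply be deleted from the PALACE
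theorem (Proposition~\ref{prop:collision}). It becomes unnecessary for a
cover that has landmarks at both the corners and the centers of the grid
cells near the data. This cover has at most $41$ times as many landmarks
as any admissible one (Theorem~\ref{thm:one}).
\emph{(ii)}~A multilevel version has the certificate
$c\tau/\min\{n^{1/4},\sqrt K\}$ on every data support, where $K$ counts the
landmarks of the coarsest level (Theorem~\ref{thm:main}). This is the main
result.
\emph{(iii)}~No additive map satisfying \eqref{eq:stable} exceeds the order
\eqref{eq:answer}, whatever its features and its dimension
(Theorem~\ref{thm:obstruction}).
\emph{(iv)}~An integral test characterizes, up to a constant factor, the
lower distortion functions that such maps can have on all scales at once
(Theorem~\ref{thm:gauge}).

Section~\ref{sec:cover} builds the cover and proves~(i).
Section~\ref{sec:main} proves~(ii), and Section~\ref{sec:obstruction}
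proves~(iii) and~(iv). Section~\ref{sec:discussion} discusses limitations.

\subsection{Related Work}

Table~\ref{tab:prior} compares our bounds with the closest earlier ones.

\begin{table}[h]
\centering
\caption{Certificates for additive maps on diagrams with at most $n$
points. In our rows, $K$ counts the landmarks of the coarsest level.}
\label{tab:prior}
\small
\begin{tabular}{llll}
\toprule
Result & Norm & Condition on the pair & Guarantee when $\db\ge\tau$\\
\midrule
PALACE & $\ell^2$ & non-interference & $\tau/(4\sqrt K)$\\
TEMPLE & $\ell^1$ & none & $\tau/\mathrm{polylog}(\tau,n)$\\
TEMPLE with Cauchy--Schwarz & $\ell^2$ & none
  & $\tau n^{-1/2}/\mathrm{polylog}(\tau,n)$\\
Theorem~\ref{thm:one} & $\ell^2$ & none & $\tau/(63\sqrt{\min\{n,K\}})$\\
Theorem~\ref{thm:main} & $\ell^2$ & none
  & $c\tau/\min\{n^{1/4},\sqrt K\}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Landmark embeddings.}
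The pyramid coordinates are due to \citet{MV}, whose landmarks are whole
diagrams. Their embedding and the bi-Lipschitz embedding of \citet{BGP}
have unconditional lower bounds, but are not additive. Sum pooling of
pyramids was introduced in PLACE \citep{PLACE} and made adaptive in PALACE.
The lower bounds in these papers, in their multiparameter extension
\citep{COMPLEX}, and in the inference theory built on them
\citep{Inference} assume non-interference or a related coherence
condition. Our references to PALACE are to its version of May 2026.

\paragraph{Unconditional additive bounds.}
The closest work is TEMPLE \citep{TEMPLE}. It sums pyramids of all dyadic
radii and obtains the unconditional lower gauge
$t/\mathrm{polylog}(t,n)$ in the $\ell^1$ norm. For a given pair, that
argument involves $O(n\log n)$ nonzero coordinates, so passing to $\ell^2$
by Cauchy--Schwarz loses $\sqrt n$ up to logarithms. We share its general
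scheme: expand a test function in pyramids by hierarchical interpolation
\citep{Yserentant}, and stop when the remainder is small on $2n$ points.
TEMPLE expands an optimal transport potential and bounds the largest
coefficient. It also uses integrality of diagrams and, for a different
embedding, disk windows. What is new here is a test function whose
coefficients have optimally small \emph{square sum}, together with the
matching obstructions.

\paragraph{Other tools.}
Hall's theorem is a standard way to handle the bottleneck distance; see,
for example, \citet{Bjerkevik}. Counting points in translates of a disk and
estimating the counts by Fourier analysis comes from discrepancy theory
\citep{Beck}. Our obstructions use Maurey's sampling argument
\citep{Pisier} and a telescoping parallelogram identity of the kind used
for diamond graphs \citep{NR}. That sum pooling cannot be bi-Lipschitz on
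multisets was shown by \citet{Amir}; Theorem~\ref{thm:gauge} quantifies
this for diagrams.

\section{Cover Theory Without Non-Interference}\label{sec:cover}

This section fixes notation, constructs the cover, and proves a
certificate at a single level. The PALACE proof looks for one coordinate
that distinguishes two diagrams. We look for a linear combination of
coordinates that does so. Throughout, $c$ and $C$ denote positive absolute
constants that may change from line to line.

\subsection{Coordinate Functions and the Embedding}

Write $|x|$ for the $\ell^\infty$ norm on $\R^2$ and $|x|_2$ for the
Euclidean norm. Distances in the plane are taken in $\ell^\infty$ unless
stated otherwise. Let $T=\{(b,d):b<d\}$, and let $\delta(b,d)=(d-b)/2$ be
the distance to the diagonal. The space $\D n$ consists of the multisets of
at most $n$ points of $T$. For a data support $\cR\subset T$, the subset
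$\D n(\cR)$ consists of those with all points in $\cR$. Points are always
counted with multiplicity, and $f(A)$ means $\sum_{a\in A}f(a)$.

The cost of a partial matching is the largest of the numbers $|a-b|$ for
matched pairs and $\delta(x)$ for unmatched points. The bottleneck distance
$\db$ is the least cost. On $\D1=T\cup\{*\}$, where $*$ is the empty
diagram,
\[
  \db(x,*)=\delta(x),\qquad
  \db(x,y)=\min\bigl\{|x-y|,\ \max\{\delta(x),\delta(y)\}\bigr\}.
\]

\begin{definition}[Stable additive map]\label{def:stable}
Let $H$ be a Hilbert space and let $\phi:\D1\to H$ have $\phi(*)=0$. The
additive map $\Phi(A)=\sum_{a\in A}\phi(a)$ is \emph{stable} if $\phi$ is
$1$-Lipschitz for $\db$.
\end{definition}

Stability is equivalent to \eqref{eq:stable}. For one direction, pad both
diagrams to size $n$ with copies of $*$ and extend an optimal partial
matching to a bijection. Each of its $n$ pairs is at $\db$-distance at most
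$\db(A,B)$. For the other, apply \eqref{eq:stable} to $n$ copies of $x$ and
$n$ copies of $y$.

A \emph{configuration} $\nu=\{(p_k,r_k,w_k)\}_k$ is a finite or countable
list of landmarks, radii and weights. Its \emph{summation embedding} is
\[
  \Phi(A;\nu)=\bigl(w_k\,\varphi_{p_k,r_k}(A)\bigr)_k,\qquad
  \varphi_{p,r}(x)=\max\{r-\db(p,x),0\}.
\]
Each $\varphi_{p,r}$ is $1$-Lipschitz for $\db$. All our landmarks have
$r\le\delta(p)$. In that case $\varphi_{p,r}(*)=0$ and
$\varphi_{p,r}(x)=\max\{r-|x-p|,0\}$, and we use this last formula on all
of $\R^2$.

PALACE obtains stability by requiring $\sum_kw_k^2=1$. We require stability
itself, which allows larger weights when few pyramids overlap. PALACE calls
$\nu$ \emph{$\tau$-admissible} for $\cR$ if its Lebesgue number
$\lambda_0=\inf_{x\in\cR}\max_k\varphi_{p_k,r_k}(x)$ satisfies
$\lambda_0\ge\tau/4$ and $\max_kr_k\le(\tau+\lambda_0)/2$.

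\begin{lemma}[Separation by counting]\label{lem:count}
Let $X,Y\subset\{\delta\ge\tau\}$ be at distance at least $\tau$ from each
other. If $A,B\in\D n(X\cup Y)$ have different numbers of points in $X$,
then $\db(A,B)\ge\tau$.
\end{lemma}

\begin{proof}
A matching of cost less than $\tau$ would match every point, and would
match points of $X$ only to points of $X$.
\end{proof}

\begin{proposition}[Admissibility is not enough]\label{prop:collision}
There are a support $\cR$, a $\tau$-admissible configuration $\nu$, and
$A,B\in\D3(\cR)$ with $\db(A,B)\ge\tau$ and $\Phi(A;\nu)=\Phi(B;\nu)$.
\end{proposition}

\begin{proof}
Let $\cR$ consist of two axis-parallel squares of side $\tau/2$, at
distance at least $\tau$ from each other and from the diagonal. Put
landmarks of radius $\tau/2$ at the eight corners, with any weights. Then
$\lambda_0=\tau/4$, so $\nu$ is admissible. Let $x$ be the center of the
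first square and $y,z$ the midpoints of two opposite sides. Every pyramid
satisfies $\varphi(x)=\varphi(y)+\varphi(z)$. Define $x',y',z'$ likewise in
the second square. The diagrams $\{x,y',z'\}$ and $\{x',y,z\}$ have the
same embedding, and Lemma~\ref{lem:count} applies to them.
\end{proof}

Cancellation in pooled coordinates was already pointed out by
\citet{PLACE}. In this example it occurs because no combination of the
pyramids is constant and nonzero on a square, so the embedding cannot count
points. A landmark at the center repairs this.

\subsection{The Centered Cover}

For $t>0$, cut each cell of the grid $t\Z^2$ along both diagonals. The
resulting triangulation has vertex set
\[
  V_t=t\Z^2\;\cup\;\bigl(t\Z^2+(t/2,t/2)\bigr).
\]
Call the two kinds of vertices \emph{corners} and \emph{centers}. Put
$r_v=t$ at corners and $r_v=t/2$ at centers. Let $\psi_{t,v}$ be the
continuous function, affine on each triangle, that equals $1$ at $v$ and
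$0$ at the other vertices. Then
\begin{equation}\label{eq:pou}
  \psi_{t,v}\ge0,\qquad \sum_{v\in V_t}\psi_{t,v}=1,\qquad
  \psi_{t,v}(x)>0\ \Longrightarrow\ |x-v|<t,
\end{equation}
and at most three of these functions are positive at any point. Write
$I_tu=\sum_vu(v)\psi_{t,v}$ for the interpolant of a function $u$.

Fix $\tau>0$ and $\cR\subset T$, and let
$\cR_\tau=\{x\in\cR:\delta(x)\ge\tau\}$. Let $N\le\infty$ be the least
number of closed axis-parallel squares of side $\tau$ that cover
$\cR_\tau$.

\begin{definition}[Centered configuration]\label{def:centered}
For $j\ge1$ put $t_j=2^{-j}\tau$ and
\[
  \Lambda_j=\{v\in V_{t_j}:\dist(v,\cR_\tau)<\tau-r_v\},\qquad
  K=\#\Lambda_1 .
\]
Given positive weights $w_1,\dots,w_J$ with $\sum_jw_j^2\le1/10$, the
\emph{centered configuration} consists of the triples $(v,r_v,w_j)$ with
$v\in\Lambda_j$ and $1\le j\le J$.
\end{definition}

Every such landmark has $\delta(v)>r_v$. It also lies in one of $N$ open
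squares of side $3\tau-2r_v$. Counting corners and centers gives
\begin{equation}\label{eq:budget}
  \#\Lambda_j\le\bigl((3\cdot2^j-2)^2+(3\cdot2^j-1)^2\bigr)N,
  \qquad\text{in particular}\quad K\le41N .
\end{equation}

\begin{lemma}[Stability and synthesis]\label{lem:synthesis}
The embedding $\Phi$ of a centered configuration is stable. Moreover, let
$f=\sum_va_v\psi_{t_j,v}$ be a finite sum over vertices with
$\dist(v,\cR_\tau)<\tau-t_j$, where $1\le j\le J$. Then for all diagrams
$A,B$,
\begin{equation}\label{eq:synthesis}
  |f(A)-f(B)|\le\frac{\sqrt{33}\,\norm a_{\ell^2}}{w_jt_j}\,
  \norm{\Phi(A)-\Phi(B)} .
\end{equation}
\end{lemma}

\begin{proof}
At any point, at most four corner pyramids and one center pyramid of a
given level are nonzero. So for $x,y\in\D1$, level $j$ contributes at most
$10w_j^2\,\db(x,y)^2$ to $\norm{\phi(x)-\phi(y)}^2$. This proves stability.

Put $t=t_j$. Let $b_p=a_p$ at a corner $p$. At a center $z$ let
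$b_z=2a_z-\sum_{p\sim z}a_p$, where $p$ runs over the four corners of the
cell of $z$. Then
\[
  f=t^{-1}\sum_vb_v\,\varphi_{v,r_v}.
\]
Indeed, both sides are affine on each triangle. The right side equals $a_p$
at a corner $p$, and it equals $\frac12(b_z+\sum_{p\sim z}a_p)=a_z$ at a
center $z$. The hypothesis on $a$ implies that $b$ is supported in
$\Lambda_j$. By Cauchy--Schwarz, $b_z^2\le8(a_z^2+\sum_{p\sim z}a_p^2)$.
Each corner belongs to four cells, so $\norm b^2\le33\norm a^2$. A second
application of Cauchy--Schwarz gives \eqref{eq:synthesis}.
\end{proof}

\subsection{The One-Level Certificate}

The following notion takes the place of non-interference. Unlike
non-interference, it is available for every separated pair.

\begin{definition}[Witness]
A \emph{witness} in $A$ against $B$ is a sub-multiset $S\subset A$ such that
$\delta\ge\tau$ on $S$ and
\begin{equation}\label{eq:hall}
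  \#\{b\in B:\dist(b,S)<\tau\}\;\le\;\#S-1 .
\end{equation}
Let $s(A,B)$ be the least size of a witness in either diagram against the
other.
\end{definition}

\begin{lemma}[Witnesses exist]\label{lem:hall}
If $A,B\in\D n$ and $\db(A,B)\ge\tau$, then $s(A,B)\le n$. If the pair is
also non-interfering, then $s(A,B)=1$.
\end{lemma}

\begin{proof}
Join $a\in A$ to $b\in B$ when $|a-b|<\tau$, and suppose that there is no
witness. By Hall's marriage theorem, some matching in this graph covers the
points of $A$ with $\delta\ge\tau$, and some matching covers the points of
$B$ with $\delta\ge\tau$. The theorem of \citet{MD} says that if a subset
of each side of a bipartite graph can be covered by a matching, then a
single matching covers both subsets. That matching has cost less than
$\tau$, a contradiction.

Under non-interference, consider a worst matched pair. One of its members,
say $a\in A$, has $\delta(a)\ge\tau$. It satisfies
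$|a-b|\ge\db(a,b)\ge\tau$ for every $b\in B$, so $\{a\}$ is a witness.
\end{proof}

\begin{theorem}[One-level certificate]\label{thm:one}
Let $\Phi$ be the embedding of the centered configuration with $J=1$ and
$w_1=10^{-1/2}$. For every $n$ and all $A,B\in\D n(\cR)$ with
$\db(A,B)\ge\tau$,
\begin{equation}\label{eq:one}
  \norm{\Phi(A)-\Phi(B)}\ge\frac{\tau}{63\sqrt{\min\{s(A,B),K\}}}
  \ge\frac{\tau}{63\sqrt{\min\{n,K\}}}.
\end{equation}
Every $\tau$-admissible configuration for $\cR$ has at least $K/41$
landmarks.
\end{theorem}

\begin{proof}
Let $S$ be a smallest witness, say in $A$, and put $t=\tau/2$. Let $W$ be
the set of $v\in V_t$ such that $\psi_{t,v}$ is positive somewhere on $S$,
and let $f=\sum_{v\in W}\psi_{t,v}$. By \eqref{eq:pou}, we have
$0\le f\le1$, $f=1$ on $S$, and $f(x)=0$ when $\dist(x,S)\ge\tau$. Hence
\eqref{eq:hall} gives $f(A)-f(B)\ge1$.

The vertices of $W$ are at distance less than $t=\tau-t$ from
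$S\subset\cR_\tau$. So Lemma~\ref{lem:synthesis} applies, and
$\#W\le3\min\{s(A,B),K\}$. Now \eqref{eq:one} follows from
\eqref{eq:synthesis}, because $2\sqrt{10\cdot33\cdot3}<63$.

For an admissible configuration, each $x\in\cR_\tau$ has a landmark with
$\db(x,p_k)\le r_k-\lambda_0\le(\tau-\lambda_0)/2<\tau/2$. Since
$\delta(x)\ge\tau$, this forces $|x-p_k|<\tau/2$. So the configuration has
at least $N$ landmarks, and \eqref{eq:budget} finishes the proof.
\end{proof}

\begin{remark}[This level alone stops at $n^{-1/2}$]
Let $p_1,\dots,p_n$ be consecutive corners on a horizontal segment in
$\cR_\tau$. Take $A=\{p_1,\dots,p_n\}$ and
$B=\{p_i+\frac in(p_{i+1}-p_i):1\le i<n\}$. The cardinalities differ, so
$\db(A,B)\ge\tau$. The coordinates at $p_1,\dots,p_n$ each differ by
$w_1t_1/n$, and all others vanish. Hence
$\norm{\Phi(A)-\Phi(B)}=w_1t_1/\sqrt n$.
\end{remark}

\section{The Optimal Distortion Certificate}\label{sec:main}

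We now add finer levels. The test function in Theorem~\ref{thm:one} is
expensive because it equals $1$ on the whole witness. We replace it by a
function adapted to the places where a disk contains a surplus of points.
Section~\ref{sec:disk} bounds the coefficients of such functions, and
Section~\ref{sec:proof} proves the certificate.

\subsection{Disk Averages}\label{sec:disk}

Let $\mathsf D(x,R)$ be the closed Euclidean disk with center $x$ and
radius $R$.

\begin{lemma}[Coefficients of a disk average]\label{lem:disk}
Let $E\subset\R^2$ be bounded and measurable with $\area(E)\le P$. Put
$u(x)=\area(E\cap\mathsf D(x,R))$, and let $0<t\le R$.
\begin{enumerate}
\item[(a)] $|u(x)-u(y)|\le3R|x-y|$, and hence $|u-I_tu|\le3Rt$.
\item[(b)] $\sum_{v\in V_t}u(v)^2\le CR^4t^{-2}P$.
\item[(c)] $I_tu-I_{2t}u=\sum_{v\in V_t}a_v\psi_{t,v}$, where
  $|a_v|\le3Rt$ and $\sum_va_v^2\le CRtP$.
\end{enumerate}
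\end{lemma}

\begin{proof}
\textbf{(a)} The set $\mathsf D(x,R)\setminus\mathsf D(y,R)$ meets each line
parallel to $x-y$ in length at most $|x-y|_2$. Its area is therefore at
most $2R|x-y|_2\le3R|x-y|$. The interpolation bound follows from
\eqref{eq:pou}.

\textbf{(b)} We have $u\le\pi R^2$. Each point of $E$ lies in at most
$2(2R/t+1)^2\le18R^2/t^2$ of the disks $\mathsf D(v,R)$, so
$\sum_vu(v)\le18R^2t^{-2}P$.

\textbf{(c)} The triangulation at scale $t$ refines the one at scale $2t$.
So the expansion holds with $a_v=u(v)-I_{2t}u(v)$, which is finitely
supported and vanishes on $V_{2t}$. The other vertices form six cosets
$e+2t\Z^2$, with $e\in\{(t,0),(0,t),(\pm t/2,\pm t/2)\}$. A vertex $v$ in
the coset of $e$ is the midpoint of the coarse edge $[v-e,v+e]$. Thus
\[
  a_v=u(v)-\tfrac12u(v+e)-\tfrac12u(v-e),
\]
and (a) gives $|a_v|\le3Rt$.

Fix one of these cosets, $\Gamma$. Let $\kappa$ be the indicator of
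$\mathsf D(0,R)$ and put
$g=\kappa-\frac12\kappa(\cdot+e)-\frac12\kappa(\cdot-e)$. Then
$a_v=\int_Eg(z-v)\,dz$ for $v\in\Gamma$. With
$\hat f(\xi)=\int f(x)\exp(-ix\cdot\xi)\,dx$, we have
$\hat\kappa(\xi)=2\pi R\,J_1(R|\xi|_2)/|\xi|_2$. The Bessel function
satisfies $|J_1(y)|\le Cy^{-1/2}$, so
$|\hat\kappa(\xi)|^2\le CR|\xi|_2^{-3}$. Since $|e|_2\le t$,
\[
  |\hat g(\xi)|^2=\bigl(1-\cos(e\cdot\xi)\bigr)^2|\hat\kappa(\xi)|^2
  \le CR\,\frac{\min\{1,t|\xi|_2\}^4}{|\xi|_2^3}
  \le\frac{CRt^3}{(1+t|\xi|_2)^3}.
\]
Consequently $\sum_{l\in\Z^2}|\hat g(\xi+2\pi l/t)|^2\le CRt^3$ for every
$\xi$.

Write $\Sigma=\sum_{v\in\Gamma}a_v^2$ and
$F=\sum_{v\in\Gamma}a_v\,g(\cdot-v)$. The function
$|\sum_{v\in\Gamma}a_v\exp(-iv\cdot\xi)|^2$ is periodic under
$(2\pi/t)\Z^2$, and its integral over $[0,2\pi/t]^2$ is $(2\pi/t)^2\Sigma$.
Plancherel's theorem now gives
$\norm F_{L^2}^2\le CRt^3\cdot t^{-2}\Sigma$. Therefore
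\[
  \Sigma=\int_EF\le\sqrt P\,\norm F_{L^2}\le C\sqrt{RtP\,\Sigma},
\]
so $\Sigma\le CRtP$. Sum over the six cosets.
\end{proof}

\subsection{The Multilevel Certificate}\label{sec:proof}

Given $n\ge1$, put
\begin{equation}\label{eq:weights}
  J=3+\bigl\lceil\tfrac34\log_2n\bigr\rceil,\qquad
  w_j^2=\tfrac1{45}\bigl(2^{-j}+2^{-(J-j)/2}\bigr)\quad(1\le j\le J).
\end{equation}
Then $\sum_jw_j^2\le\frac1{45}\bigl(1+(1-2^{-1/2})^{-1}\bigr)<\frac1{10}$.
The weights are concentrated at the coarsest and the finest levels, which
is why no logarithm is lost.

\begin{theorem}[Unconditional distortion certificate]\label{thm:main}
There is an absolute constant $c_1>0$ with the following property. Let
$\cR\subset T$, $\tau>0$ and $n\ge1$ be arbitrary. The embedding $\Phi$ of
the centered configuration with weights \eqref{eq:weights} is stable, and
all $A,B\in\D n(\cR)$ with $\db(A,B)\ge\tau$ satisfy
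\begin{equation}\label{eq:main}
  \norm{\Phi(A)-\Phi(B)}_{\ell^2}\;\ge\;
  \frac{c_1\,\tau}{\min\bigl\{n^{1/4},\ \sqrt K,\ \sqrt{s(A,B)}\bigr\}} .
\end{equation}
The configuration has $O(Nn^{3/2})$ landmarks, and at most $5J$ of their
pyramids are nonzero at any point.
\end{theorem}

\begin{proof}
Stability and the counts follow from Lemma~\ref{lem:synthesis}, its proof,
and \eqref{eq:budget}. Write $\eps=\norm{\Phi(A)-\Phi(B)}$. Since
$w_1^2\ge1/90$, the first level alone gives \eqref{eq:one} with $189$ in
place of $63$. It remains to show that $\eps\ge c\tau n^{-1/4}$.

By Lemma~\ref{lem:hall} and symmetry, we may assume that there is a witness
$S$ in $A$. Put
\[
  h=t_3=\tau/8,\qquad R=\tau n^{1/4},\qquad d_S(x)=\dist(x,S).
\]
The choice of $J$ gives
\begin{equation}\label{eq:scales}
  8n\le R/t_J\le16n,\qquad R^2/h^2=64\sqrt n .
\end{equation}
Define an inner region and a buffer around it:
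\[
  U=\{d_S<2h\},\qquad Z=\{2h\le d_S<4h\}.
\]
All test functions below use levels $j\ge3$ and vertices with
$d_S(v)<5h<\tau-t_j$. So Lemma~\ref{lem:synthesis} applies to them.

\medskip\noindent\textbf{Step 1: Counting the points in the buffer.}
Let $m=\#(A\cap Z)+\#(B\cap Z)$. Define
$\omega=\sum_{v\in V_h}\omega_v\psi_{h,v}$, where $\omega_v=1$ if
$d_S(v)<h$, $\omega_v=\frac12$ if $h\le d_S(v)<5h$, and $\omega_v=0$
otherwise. By \eqref{eq:pou}, $0\le\omega\le1$, and $\omega$ equals $1$ on
$S$, $\frac12$ on $Z$, and $0$ where $d_S\ge\tau$. Using \eqref{eq:hall},
\[
  \omega(A)\ge\#S+\tfrac12\#(A\cap Z),\qquad
  \omega(B)\le\#S-1-\tfrac12\#(B\cap Z).
\]
So $m\le2(\omega(A)-\omega(B))$. At most $200n$ coefficients $\omega_v$ are
nonzero, and $w_3\ge c$. Hence \eqref{eq:synthesis} yields
\begin{equation}\label{eq:buffer}
  hm\le C\sqrt n\,\eps .
\end{equation}

\medskip\noindent\textbf{Step 2: Locating the surplus.}
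Let $A'=A\cap U$ and $B'=B\cap(U\cup Z)$. Since $S\subset A'$, inequality
\eqref{eq:hall} gives $\#A'-\#B'\ge1$. Consider the compactly supported
function
\[
  q(z)=\#\bigl(A'\cap\mathsf D(z,R)\bigr)-\#\bigl(B'\cap\mathsf D(z,R)\bigr),
\]
and put $E=\{q>0\}$ and $P=\int_Eq$. We have
$\int q=\pi R^2(\#A'-\#B')$. Moreover $q$ takes integer values, so $q\ge1$
on $E$. Therefore
\begin{equation}\label{eq:P}
  P\ge\pi R^2,\qquad \area(E)\le P .
\end{equation}
Let $u(x)=\area(E\cap\mathsf D(x,R))$. Exchanging sum and integral gives
\begin{equation}\label{eq:u}
  u(A')-u(B')=\int_Eq=P .
\end{equation}

\medskip\noindent\textbf{Step 3: Truncating the expansion.}
Write $I_hu=\sum_va_{3,v}\psi_{h,v}$, and
$I_{t_j}u-I_{t_{j-1}}u=\sum_va_{j,v}\psi_{t_j,v}$ for $3<j\le J$. Keep only
the vertices near $S$:
\[
  G_j=\sum_{v\in V_{t_j},\ d_S(v)<3h}a_{j,v}\psi_{t_j,v},\qquad
  G=\sum_{j=3}^JG_j .
\]
By \eqref{eq:pou}, $G$ vanishes outside $U\cup Z$. Every discarded term
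vanishes on $U$, so there $G=I_{t_J}u$ and $|G-u|\le3Rt_J$.

On $Z$ we use a cruder estimate. Since $u\ge0$, we have
$0\le G_3\le I_hu\le u+3Rh$. By Lemma~\ref{lem:disk}(c),
$\sum_{j>3}|G_j|\le3R\sum_{j>3}t_j\le3Rh$. Hence
\[
  -3Rh\le G\le u+6Rh .
\]
Apply the left inequality at the points of $A\cap Z$, the right one at the
points of $B\cap Z$, and the estimate on $U$ at the remaining points of
$U\cup Z$, of which there are at most $2n$. With \eqref{eq:u} this gives
\[
  G(A)-G(B)\ge P-6nRt_J-6Rhm .
\]
By \eqref{eq:scales} and \eqref{eq:P}, $6nRt_J\le\frac34R^2\le P/4$. By
\eqref{eq:buffer} and \eqref{eq:P}, $6Rhm\le C\eps\sqrt{nP}$. Thus
\begin{equation}\label{eq:Glower}
  G(A)-G(B)\ge\tfrac34P-C\eps\sqrt{nP}.
\end{equation}

\medskip\noindent\textbf{Step 4: Bounding each level.}
Discarding coefficients only decreases their square sum. At the coarse
level, \eqref{eq:synthesis}, Lemma~\ref{lem:disk}(b) and \eqref{eq:scales}
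give
\[
  |G_3(A)-G_3(B)|\le\frac{C\eps}{h}\cdot\frac{R^2\sqrt P}{h}
  \le C\eps\sqrt{nP}.
\]
For $j>3$ we have $t_j=2^{J-j}t_J$ and $w_j\ge c\,2^{-(J-j)/4}$. So
Lemma~\ref{lem:disk}(c) gives
\[
  |G_j(A)-G_j(B)|\le\frac{C\eps\sqrt{Rt_jP}}{w_jt_j}
  \le C\eps\,2^{-(J-j)/4}\sqrt{\frac{RP}{t_J}}
  \le C\eps\,2^{-(J-j)/4}\sqrt{nP}.
\]
The sum over $j$ is geometric, so $G(A)-G(B)\le C\eps\sqrt{nP}$. Together
with \eqref{eq:Glower} this yields $P\le C\eps\sqrt{nP}$. By \eqref{eq:P},
\[
  \eps\ge c\sqrt{P/n}\ge cR/\sqrt n=c\tau n^{-1/4}. \qedhere
\]
\end{proof}

\begin{remark}[Reducing the dimension]\label{rem:rip}
Suppose $1\le N<\infty$. Every vector $\Phi(A)-\Phi(B)$ has at most $10nJ$
nonzero entries. For $1\le k\le M$ there is a linear map $L$ from $\R^M$ to
a Euclidean space of dimension $O(k\log(2M/k))$ such that
$\frac12\norm x\le\norm{Lx}\le\norm x$ for all $k$-sparse $x$ \citep{BDDW}.
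So $L\Phi$ is a stable additive map that satisfies \eqref{eq:main} with
constant $c_1/2$, in dimension $O(n\log(2n)\log(2nN))$.
\end{remark}

\section{Matching Obstructions}\label{sec:obstruction}

This section shows that other features cannot improve the order of
Theorem~\ref{thm:main}. The only property of a stable map that we use is
$\norm{\phi(x)-\phi(y)}\le|x-y|$. Both constructions use two subgraphs of
the unit grid with no common vertex. As subsets of the plane, such
subgraphs are at distance at least $1$.

\subsection{A Single Threshold}

\begin{theorem}[Obstruction for all additive maps]\label{thm:obstruction}
Let $Q\subset\{\delta\ge\tau\}$ be a closed axis-parallel square of side
$D\ge\tau$, and let $\Phi$ be a stable additive map into a Hilbert space.
For every $n\ge1$ there are diagrams $A,B$, each with exactly $n$ points in
$Q$, such that
\[
  \db(A,B)\ge\tau,\qquad
  \norm{\Phi(A)-\Phi(B)}\le\frac{8\tau}{\min\{n^{1/4},D/\tau\}} .
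\]
\end{theorem}

\begin{proof}
Rescale so that $\tau=1$, and measure coordinates from the lower left
corner of $Q$. Put $\theta=\min\{n^{1/4},D\}$. If $\theta<3$, let $A$
consist of $n$ copies of $(0,0)$, and obtain $B$ by moving one copy to
$(1,0)$. Otherwise put $m=\lfloor\theta/3\rfloor\ge\theta/6$.

\medskip\noindent\textbf{Step 1: Two interlocking combs.}
The comb $X$ consists of $\{0\}\times[0,3m-1]$ and the teeth
$[0,2m]\times\{3i\}$ for $0\le i<m$. The comb $Y$ consists of
$\{2m+1\}\times[0,3m-1]$ and the teeth $[1,2m+1]\times\{3i+2\}$ for
$0\le i<m$. Between the teeth lie the $m^2$ pairs
\[
  \{(2l-1,3i+1),\ (2l,3i+1)\},\qquad 1\le l\le m,\quad 0\le i<m .
\]
Label the members of the $j$th pair $x_j$ and $y_j$. For independent
uniformly random labelings, the expectation of
$\norm{\sum_j(\phi(x_j)-\phi(y_j))}^2$ is at most $m^2$. So we can fix a
labeling for which
\[
  \mu=m^{-2}\sum_{j=1}^{m^2}\bigl(\phi(x_j)-\phi(y_j)\bigr)
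  \qquad\text{satisfies}\qquad\norm\mu\le1/m .
\]
Attach each $x_j$ to $X$ by the unit edge below it, and each $y_j$ to $Y$ by
the unit edge above it. The enlarged graphs $X,Y$ lie in
$[0,3m]^2\subset Q$ and have no common vertex. Put $x_0=(0,0)$ and
$y_0=(2m+1,0)$. There are paths $\gamma_j:[0,1]\to X$ from $x_0$ to $x_j$,
and $\gamma_j':[0,1]\to Y$ from $y_j$ to $y_0$, all of speed at most $5m$.

\medskip\noindent\textbf{Step 2: Sampling the paths.}
Let $k=\lfloor(n-1)/2\rfloor$, and choose $j_1,\dots,j_k$ independently and
uniformly from $\{1,\dots,m^2\}$. Define the multisets
\begin{align*}
  A&=\{x_0\}\cup\bigl\{\gamma_{j_l}(\tfrac lk),\
      \gamma'_{j_l}(\tfrac lk):1\le l\le k\bigr\},\\
  B&=\{y_0\}\cup\bigl\{\gamma_{j_l}(\tfrac{l-1}k),\
      \gamma'_{j_l}(\tfrac{l-1}k):1\le l\le k\bigr\}.
\end{align*}
If $n$ is even, add a copy of $x_0$ to both. In every outcome $A$ has one
more point in $X$ than $B$ has, so $\db(A,B)\ge1$ by Lemma~\ref{lem:count}.

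The vector $\Phi(A)-\Phi(B)$ is $\phi(x_0)-\phi(y_0)$ plus $k$ independent
vectors of norm at most $10m/k$. Its expectation telescopes to $\mu$. Since
$n\ge\theta^4\ge81$, we have $k\ge0.48\,\theta^4$. Hence
\[
  \E\norm{\Phi(A)-\Phi(B)}^2\le\frac1{m^2}+\frac{100m^2}{k}
  \le\frac{36+24}{\theta^2}<\frac{64}{\theta^2},
\]
and some outcome satisfies the claim.
\end{proof}

\begin{corollary}[The optimal certificate]\label{cor:optimal}
For $Q$ as in Theorem~\ref{thm:obstruction},
\[
  \frac{c\,\tau}{\min\{n^{1/4},D/\tau\}}\;\le\;
  \sup_\Phi\ \inf_{\substack{A,B\in\D n(Q)\\ \db(A,B)\ge\tau}}
  \norm{\Phi(A)-\Phi(B)}\;\le\;\frac{8\tau}{\min\{n^{1/4},D/\tau\}},
\]
where $\Phi$ ranges over stable additive maps into Hilbert spaces.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:obstruction}, using
$K\le41\lceil D/\tau\rceil^2$.
\end{proof}

\subsection{All Scales at Once}

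A nondecreasing function $\rho:(0,\infty)\to[0,\infty)$ is a \emph{lower
distortion function} for $\Phi$ on $\D n$ if
$\norm{\Phi(A)-\Phi(B)}\ge\rho(\db(A,B))$ for all distinct $A,B\in\D n$.
The value $\tau n^{-1/4}$ cannot be reached at every $\tau$ simultaneously.
The next theorem says how it can be divided among the scales.

\begin{theorem}[Attainable distortion functions]\label{thm:gauge}
Let $n\ge2$, let $\rho:(0,\infty)\to[0,\infty)$ be nondecreasing, and put
$\mathcal I(\rho)=\int_0^\infty\rho(t)^2t^{-3}\,dt$.
\begin{enumerate}
\item[(a)] If $\mathcal I(\rho)\le cn^{-1/2}$, then $\rho$ is a lower
  distortion function on $\D n$ for a stable summation embedding with
  countably many landmarks.
\item[(b)] If $\rho$ is a lower distortion function on $\D n$ for some
  stable additive map into a Hilbert space, then
  $\mathcal I(\rho)\le Cn^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
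Put $\Sigma=\sum_{i\in\Z}4^{-i}\rho(2^i)^2$. Monotonicity gives
$\frac38\Sigma\le\mathcal I(\rho)\le\frac32\Sigma$.

\textbf{(a)} Let $\Phi_i$ be the embedding of Theorem~\ref{thm:main} for
$\cR=T$ and $\tau=2^i$. Put $\alpha_i=n^{1/4}\rho(2^{i+1})/(c_12^i)$. Then
$\sum_i\alpha_i^2=4c_1^{-2}\sqrt n\,\Sigma\le1$ if $c$ is small enough. So
the orthogonal sum $\bigoplus_i\alpha_i\Phi_i$ is well defined and stable.
If $2^i\le\db(A,B)<2^{i+1}$, its $i$th block separates $A$ and $B$ by at
least $\rho(2^{i+1})\ge\rho(\db(A,B))$.

\textbf{(b)} We refine the comb construction so that the errors at
different scales can be added.

\medskip\noindent\textbf{Step 1: Energy at each scale.}
For a bounded measurable function $F$, let $\mathbb M_zF(z)$ be the limit,
along a fixed free ultrafilter on the positive integers $i$, of the
averages of $F$ over $[i,2i]\times[4i,5i]$. This mean is linear, positive
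and translation invariant. It depends only on the values of $F$ far from
the diagonal. For a coordinate direction $e$ and $r>0$, put
\[
  \mathcal E_e(r)=r^{-2}\,\mathbb M_z\norm{\phi(z+re)-\phi(z)}^2\in[0,1].
\]
The parallelogram law gives
\begin{equation}\label{eq:second}
  \mathbb M_z\norm{\phi(z-re)-2\phi(z)+\phi(z+re)}^2
  =4r^2\bigl(\mathcal E_e(r)-\mathcal E_e(2r)\bigr).
\end{equation}
So $\mathcal E_e(2^i)$ is nonincreasing in $i$, and for every integer
$p\ge1$,
\begin{equation}\label{eq:telescope}
  \sum_{i\in\Z}\bigl(\mathcal E_e(2^i)-\mathcal E_e(2^{i+p})\bigr)\le p .
\end{equation}
Far from the diagonal, the diagrams $\{z-re,z+re\}$ and $\{z,z\}$ are at
distance $r$. Thus \eqref{eq:second} and \eqref{eq:telescope} give
$\Sigma\le4$, which settles the case $2\le n<57$. From now on, let $k\ge0$
be the largest integer with $57\cdot16^k\le n$.

\medskip\noindent\textbf{Step 2: Nested combs.}
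Put $\sigma_l=7\cdot2^l-5$. A \emph{block of order $l$} is a pair of
vertex-disjoint grid graphs $X,Y\subset[0,\sigma_l]^2$, rooted at $(0,0)$
and $(\sigma_l,\sigma_l)$ respectively, and built as follows.

A block of order $0$ carries a sign. Its $X$ contains the bottom side of
$[0,2]^2$ and its $Y$ contains the top side. For sign $+1$, attach the
\emph{terminals} $(0,1)$ and $(2,1)$ to $X$, and the terminal $(1,1)$ to
$Y$, by vertical edges. For sign $-1$, attach $(1,1)$ to $X$ and the other
two to $Y$.

For order $l+1$, write $\sigma=\sigma_l$, so that $\sigma_{l+1}=2\sigma+5$.
Take four blocks of order $l$, translated by the vectors in
$\{1,\sigma+4\}^2$. Add to $X$ the left side of $[0,2\sigma+5]^2$, the two
segments $[0,2\sigma+4]\times\{0,\sigma+3\}$, and the vertical unit edges
from these segments up to the four $X$-roots. Add to $Y$ the image of these
new edges under the half-turn about the center of the square. The graphs
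remain vertex-disjoint. In each of them, the new root is joined to each of
the four old roots by a path of length at most $2\sigma+8\le14\cdot2^l$.

Now take a block of order $k$, with roots $x_0\in X$ and $y_0\in Y$, whose
$4^k$ signs are independent and uniform. We select weighted paths in $X$.
For each sub-block of order $l<k$, take the path from its parent's root to
its own root, with weight $4^{l-k}$. In each block of order $0$, take two
paths of length at most $3$ from the root to the terminals in $X$, each
with weight $\frac124^{-k}$. If there is only one such terminal, take its
path twice. Do the same in $Y$, and reverse the paths there. Write
$\beta_\gamma$ for the weight of a path $\gamma$ and $\ell_\gamma$ for its
length. In each graph the weights of each generation sum to $1$. Hence, for
all signs,
\begin{equation}\label{eq:paths}
  \sum_\gamma\beta_\gamma\ell_\gamma\le28\cdot2^k,\qquad
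  \sum_\gamma\beta_\gamma\ell_\gamma\log_2\frac1{\beta_\gamma}
  \le6(2k+1)+56\sum_{l<k}2^l(k-l)\le C2^k .
\end{equation}

\medskip\noindent\textbf{Step 3: Stratified sampling.}
Put $\eta=2^{-3k-1}$, and cut each path $\gamma$ into \emph{pieces} of
length $\eta/\beta_\gamma$. This length is a power of two and is at most
$1$, so each piece is a segment in a coordinate direction. Cut each piece
into $1/\beta_\gamma$ steps of length $\eta$. Choose one step from each
piece, uniformly and independently, and put its end point into $A$ and its
starting point into $B$. Finally add $x_0$ to $A$ and $y_0$ to $B$. By
\eqref{eq:paths}, each diagram has at most $1+56\cdot16^k\le n$ points.

Dilate the whole picture by $\tau$ and translate it by a point $z$ far from
the diagonal. Lemma~\ref{lem:count} gives $\db(A,B)\ge\tau$, so
$\norm{\Phi(A)-\Phi(B)}\ge\rho(\tau)$ in every outcome.

Condition on the signs. The expected contribution of a piece to
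$\Phi(A)-\Phi(B)$ is $\beta_\gamma$ times the increment of $\phi$ along the
piece. These contributions telescope along the paths, and the values at all
roots cancel. The conditional mean of $\Phi(A)-\Phi(B)$ is therefore
\[
  \tfrac12\,4^{-k}\sum_y\pm
  \bigl(\phi(y-\tau e_1)-2\phi(y)+\phi(y+\tau e_1)\bigr),
\]
where $e_1=(1,0)$ and $y$ runs over the centers of the blocks of order $0$,
each with its sign. Average the squared norm over the signs and apply
$\mathbb M_z$. By \eqref{eq:second} the result is
$4^{-k}\tau^2(\mathcal E_{e_1}(\tau)-\mathcal E_{e_1}(2\tau))$.

The conditional variance is a sum over pieces. A piece of $\gamma$
contributes the average squared increment of $\phi$ over its steps, minus
$\beta_\gamma^2$ times the squared increment over the whole piece. For a
piece in direction $e$, applying $\mathbb M_z$ turns this into
$(\eta\tau)^2(\mathcal E_e(\eta\tau)-\mathcal E_e(\eta\tau/\beta_\gamma))$.
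Altogether,
\[
  \frac{\rho(\tau)^2}{\tau^2}\le
  4^{-k}\bigl(\mathcal E_{e_1}(\tau)-\mathcal E_{e_1}(2\tau)\bigr)
  +\eta^2\,\E_{\mathrm{signs}}\sum_{\mathrm{pieces}}
  \bigl(\mathcal E_e(\eta\tau)-\mathcal E_e(\eta\tau/\beta_\gamma)\bigr).
\]

\medskip\noindent\textbf{Step 4: Summing over scales.}
Sum the last inequality over $\tau=2^i$, $i\in\Z$. The path $\gamma$ has
$\beta_\gamma\ell_\gamma/\eta$ pieces. So \eqref{eq:telescope} and
\eqref{eq:paths} give
\[
  \Sigma\le4^{-k}+\eta\,\E_{\mathrm{signs}}
  \sum_\gamma\beta_\gamma\ell_\gamma\log_2\frac1{\beta_\gamma}
  \le C4^{-k}\le Cn^{-1/2}. \qedhere
\]
\end{proof}

For example, let $L\ge\tau$, and take $\rho(t)=\lambda\min\{t,L\}$ for
$t\ge\tau$ and $\rho(t)=0$ otherwise. Then
$\mathcal I(\rho)=\lambda^2(\frac12+\log(L/\tau))$. So for $n\ge2$ the best
slope of such a certificate has order $n^{-1/4}(1+\log(L/\tau))^{-1/2}$.

\section{Discussion}\label{sec:discussion}

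With a suitable cover, summed pyramids separate every $\tau$-separated pair
of diagrams, and on square supports no other additive features do better by
more than a constant factor. Arguments that use the PALACE certificate only
through its conclusion can now dispense with non-interference. For
instance, suppose the class supports lie in $\D n(\cR)$ and are
$\tau$-separated, and each embedded class lies within $\bar D$ of its mean.
The triangle inequality, as in \citet[Prop.~3.1]{PALACE}, then puts the
class means at distance at least
$c_1\tau/\min\{n^{1/4},\sqrt K\}-2\bar D$.

\paragraph{Limitations.}
\begin{itemize}
\item Our certificates concern centered configurations. By
  Proposition~\ref{prop:collision}, they cannot hold for all admissible
  ones. Any stable configuration can be joined to a centered one, at the
  cost of multiplying all weights by $2^{-1/2}$.
\item Our weights are normalized by \eqref{eq:stable}. Imposing
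  $\sum_kw_k^2=1$ instead rescales the embedding, and so multiplies its
  upper and lower bounds by the same factor.
\item The multilevel configuration has up to a factor of order $n^{3/2}$
  more landmarks than the one-level budget. Each diagram activates only
  $O(n\log(2n))$ of them, and Remark~\ref{rem:rip} reduces the dimension.
\item We have not optimized the constants, and we make no claim about
  classification accuracy on data.
\end{itemize}

\paragraph{Future work.}
We do not know the best certificate for a prescribed number of pyramids
between the budgets of Theorems~\ref{thm:one} and~\ref{thm:main}. It would
also be useful to find the analogue of Corollary~\ref{cor:optimal} for
supports of arbitrary shape.

\end{document}
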